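\documentclass[conference]{IEEEtran}
\usepackage{bm,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\Rr}{\bm{R}_{\mathrm{r}}}
\newcommand{\Rt}{\bm{R}_{\mathrm{t}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Correlation-Independent Bound on the Polynomial-Time Reconstruction Limit of Compressed Sensing with Gaussian Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study compressed sensing with a Kronecker-type Gaussian matrix when the dimension grows at fixed density $\rho$ and compression rate $\alpha$. The non-zero coefficients are independent standard Gaussians on an arbitrary support. We give an explicit rate $\alpha^*(\rho)\sim2\rho\ln(1/\rho)$, smaller than one for $\rho\le0.14$, above which polynomial-time reconstruction is possible regardless of the correlation between the bases. The reconstruction is exact if the condition number of the correlation matrix is bounded by any constant. It achieves any fixed distortion for every known correlation matrix with unit diagonal. As $\rho\to0$, the rate agrees to leading order with the $L_1$ limit for uncorrelated matrices, whereas the $L_1$ method itself can require $\alpha>1/4$. The degree of the polynomial depends on $\rho$, $\alpha$ and the condition number or distortion, and we do not estimate it. The proof bounds the error of the best efficient denoiser by an entropy.
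\end{abstract}

\section{Introduction}
Compressed sensing (CS) recovers sparse information from a small number of linear observations \cite{CRT,D}. It is described by
\begin{equation}
\bm y=\bm F\bm x^0 ,
\end{equation}
where $\bm F$ is a $P$-by-$N$ compression matrix and $\bm x^0$ holds the coefficients of the original information $\bm f=\sum_ix^0_i\bm\phi_i$. The support $S$ of $\bm x^0$ has at most $\rho N$ elements. We let $N\to\infty$ with the density $\rho$ and the compression rate $\alpha=P/N\le1$ fixed. We say that $\bm x^0$ has \emph{Gaussian amplitudes} if the $x_i^0$, $i\in S$, are standard Gaussians, independent of each other and of the matrix. The standard decoder minimizes $\|\bm x\|_1$ subject to $\bm F\bm x=\bm y$. For i.i.d.\ Gaussian $\bm F$ its reconstruction limit is known exactly, and is asymptotic to $2\rho\ln(1/\rho)$ as $\rho\to0$ \cite{DT,KWT}.

Takeda and Kabashima \cite{TK} considered the Kronecker model
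\begin{equation}\label{eq:kron}
\bm F=\sqrt{\Rr}\,\bm\Xi\sqrt{\Rt}.
\end{equation}
Here $\bm\Xi$ has i.i.d.\ $\cN(0,1/N)$ entries, $\Rr$ is nonsingular, and the bases $\bm\phi_i$ are the columns of $\sqrt{\Rt}$, with Gram matrix $\Rt$. By the replica method they found that an adjacent correlation slightly raises the $L_1$ limit, and they asked whether other correlations can do much more harm. For the $L_1$ method they can (Section~\ref{sec:ex}). The underlying question is whether this harm belongs to one decoder or to all feasible ones.

The known results do not decide it. The $L_1$ method is well understood for correlated Gaussian matrices \cite{RWY,CMW}, but its general guarantee carries a factor of the condition number $\kappa$ of $\Rt$. For worst-case sparse least squares, a linear dependence on the restricted condition number is necessary under a small-set expansion hypothesis \cite{LMW}. Preconditioning removes the dependence for special structures \cite{KKMR}. The closest work is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS}, who treat essentially arbitrary correlations, random supports and arbitrary amplitudes. Their bound on the number of observations is at least of order $|S|^4$, so it gives no compression at fixed $\rho$.

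In this article we bound the limit of feasible reconstruction by a function of $\rho$ alone. Throughout, $0<\rho\le1/e$. Define
\begin{equation}\label{eq:astar}
\alpha^*(\rho)\equiv\lambda\rho,\qquad \lambda-1-\ln\lambda=2\ln(1/\rho),\quad\lambda>1 .
\end{equation}
Then $\alpha^*=\rho\{2\ln(1/\rho)+\ln\ln(1/\rho)+O(1)\}$. Its values at $\rho=10^{-1},10^{-2},10^{-3}$ are about $0.764$, $0.128$ and $0.0177$. Our algorithms are randomized and use real arithmetic. Singular value decompositions and linear programs count as polynomial-time steps.

\begin{theorem}\label{th:exact}
Fix $\rho$, $\alpha>\alpha^*(\rho)$ and $\kappa\ge1$. There is a polynomial-time algorithm with input $(\bm F,\bm y)$ that returns $\bm x^0$ with probability $1-o(1)$ when the amplitudes are Gaussian. This holds uniformly over all $\Rt$ of condition number at most $\kappa$, all nonsingular $\Rr$, and all supports with $|S|\le\rho N$.
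\end{theorem}

\begin{theorem}\label{th:approx}
Fix $\rho$, $\alpha>\alpha^*(\rho)$ and $\epsilon>0$. There is a polynomial-time algorithm that, given $\bm y$ and the three factors in (\ref{eq:kron}), returns $\widehat{\bm f}$ with $\|\widehat{\bm f}-\bm f\|^2\le\epsilon N$ with probability $1-o(1)$ when the amplitudes are Gaussian. This holds uniformly over all $\Rt$ with $\Tr\Rt\le N$, singular or not, all nonsingular $\Rr$, and all supports with $|S|\le\rho N$.
\end{theorem}

Since $\alpha^*$ is continuous, both theorems cover the Bernoulli--Gaussian signals of \cite{TK}. They come from an analysis of denoising with a deterministic matrix, which also applies when only the signs are random.

\begin{theorem}\label{th:risk}
Fix $\rho$ and $\sigma,\epsilon>0$, and consider either of two cases:
\begin{itemize}
\item[(a)] the amplitudes are Gaussian, and $d^*\equiv\alpha^*(\rho)$;
\item[(b)] the $x^0_i$, $i\in S$, have independent uniform signs and arbitrary unknown magnitudes at most $1$, and $d^*\equiv\rho\{2\ln(1/\rho)+\ln(2+4/\sigma^2)\}$.
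\end{itemize}
There is a polynomial-time estimator $\widehat{\bm y}$, computed from $\bm A$ and $\bm A\bm x^0+\cN(0,\sigma^2\bm I)$, such that
\[
\E\|\widehat{\bm y}-\bm A\bm x^0\|^2\le(d^*+\epsilon)\sigma^2N
\]
for all large $N$, all $P$-by-$N$ matrices $\bm A$ with $P\le N$ and operator norm $\|\bm A\|\le1$, and all supports with $|S|\le\rho N$.
\end{theorem}

The leading constant $2$ in (b) cannot be improved, even with unlimited computation. For $\bm A=\bm I$ and a suitable $\sigma^{-2}\sim2\ln(1/\rho)$, every estimator has worst-case risk at least $(2-o(1))\sigma^2\rho N\ln(1/\rho)$ as $\rho\to0$ \cite{DJHS}.

In all three theorems the degree of the polynomial depends on the fixed parameters. It comes from a compactness argument, and we give no bound on it.

The idea of the proof is to lower the noise gradually and follow the best efficient denoiser. Its error, measured in units of the noise variance, can grow only through its bias. A bias means that the predicted noise changes when a true coefficient is resampled, and this yields an efficient test for the true coefficients. The total gain from such tests cannot exceed an entropy.

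The ingredients are computational analogues of the relation between information and estimation error \cite{GSV} and of the monotonicity of Fisher information \cite{ABBN}. We use the score-matching objective \cite{H}. We also use the principle that a nearly optimal efficient predictor is nearly orthogonal to all efficient tests \cite{TTV}.

\section{Entropy analysis}
In this section we prove Theorem~\ref{th:risk}. The Efron--Stein inequality, the Gaussian Poincar\'e inequality and Gaussian concentration are used in their standard forms \cite{BLM}. The columns of $\bm A$ are $\bm a_j$, the derivative along $\bm a_j$ is $\partial_j$, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not depend on $N$.

An \emph{instance} consists of $\bm A$, $S$ and, in case (b), the magnitudes. We fix a sequence of instances with $N\to\infty$ and a non-principal ultrafilter on it, and write
\[
\av{X}\equiv\lim N^{-1}\E X
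\]
for the limit along the ultrafilter. Finitely many strict inequalities between such limits hold simultaneously for infinitely many instances of the sequence.

A sequence of functions of $\bm Y\in\Real^P$, possibly with an additional real argument, is \emph{tractable} if two conditions hold. First, the functions are bounded, and Lipschitz in $\bm Y$, with constants $N^{O(1)}$. Second, for every $c$ some polynomial-time algorithm evaluates them within $N^{-c}$ with probability at least $1-N^{-c}$. It receives $\bm A$, the arguments, and $O(\ln N)$ bits of advice that may depend on the instance.

The advice supplies real constants and will be removed at the end. Tractability is preserved by sums, products, shifts along the $\bm a_j$ and inversion of matrices $\succeq\bm I$. By sampling, it is also preserved by integration over an interval and by Gaussian averages with polynomial weights. All functions constructed below are tractable for these reasons.

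\subsection{Two potentials}
Let $\bm B_s$ be a standard Brownian motion in $\Real^P$, independent of $\bm x^0$, and let $\bm Y_s\equiv\bm A\bm x^0+\bm B_s$. We attach to each $i\in S$ a \emph{label} $\xi_i$, which is a blurred version of $x_i^0$.

In case (a), let $q=1/\lambda$ and write $x_i^0=\xi_i+\xi_i'$ with independent $\xi_i\sim\cN(0,1-q)$ and $\xi'_i\sim\cN(0,q)$. Put
\[
s_0=0,\quad\gamma=\cN(0,1-q),\quad H=\tfrac12\ln\lambda,\quad c_*=\tfrac1{1-q}.
\]
In case (b), let $\eta=\sigma^2/2$. For $s\ge\sigma^2$ write $\bm B_s=\sqrt\eta\sum_{i\in S}g_i\bm a_i+\bm B'_s$, where the $g_i$ are i.i.d.\ standard Gaussians independent of $\bm B'$. The covariance of $\bm B_s'$ is $\bm\Sigma=s\bm I-\eta\bm A_S\bm A_S^T\succeq s\bm I/2$. Put $\xi_i=x_i^0+\sqrt\eta g_i$ and
\[
s_0=\sigma^2,\ \ \gamma=\cN(0,1+\eta),\ \ H=\tfrac12\ln(2+\tfrac4{\sigma^2}),\ \ c_*=1 .
\]
From now on $s>s_0$. In both cases $\bm Y_s$ is $\sum_{i\in S}\xi_i\bm a_i$ plus a Gaussian vector independent of the labels, and
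\begin{equation}\label{eq:dstar}
d^*=2c_*\rho\{H+\ln(1/\rho)\}.
\end{equation}

A \emph{predictor} is a tractable map $\bm p:\Real^P\to\Real^P$ with $\sup\|\bm p\|=O(\sqrt N)$. Functions are evaluated at $\bm Y_s$ unless stated otherwise. The error and the value of $\bm p$ are $\bm e\equiv\bm B_s/s-\bm p$ and
\[
J_s(\bm p)\equiv\av{2\bm p\cdot\bm B_s/s-\|\bm p\|^2}=\av{P}/s-\av{\|\bm e\|^2}.
\]
Our first potential is $J(s)\equiv\sup_{\bm p}J_s(\bm p)$. We write $\Delta(\bm p)\equiv J(s)-J_s(\bm p)$. Predictors form a vector space and $J_s$ is quadratic, so all predictors $\bm p,\bm p',\bm v$ satisfy
\begin{align}
\av{\bm v\cdot\bm e}^2&\le\Delta(\bm p)\av{\|\bm v\|^2},\label{eq:orth}\\
\av{\|\bm p-\bm p'\|^2}&\le2\Delta(\bm p)+2\Delta(\bm p').\label{eq:cauchy}
\end{align}
By symmetry and concavity, taking the odd part of $\bm p$ does not decrease its value.

Let $T_\tau\bm p(\bm Y)\equiv\E\,\bm p(\bm Y+\cN(0,\tau\bm I))$. The Hermite expansion gives, pointwise,
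\begin{equation}\label{eq:hermite}
\sum_{n\ge0}\frac{\tau^n}{n!}\|\nabla^nT_\tau\bm p\|_F^2=T_\tau\|\bm p\|^2=O(N).
\end{equation}
Since $\E[\bm B_s/s\mid\bm x^0,\bm B_{s+\tau}]=\bm B_{s+\tau}/(s+\tau)$, the linear terms of $J_s(T_\tau\bm p)$ and $J_{s+\tau}(\bm p)$ agree. Hence (\ref{eq:hermite}) gives
\begin{equation}\label{eq:smooth}
J_s(T_\tau\bm p)\ge J_{s+\tau}(\bm p)+\tau\av{\|\nabla T_\tau\bm p\|_F^2}.
\end{equation}
In particular $J$ is non-increasing. We call a finite linear combination of predictors $T_\tau\bm p$ with $\tau>0$ \emph{smooth}.

A \emph{belief} is a tractable family of functions $\mu_j(\xi;\bm Y)\ge N^{-O(1)}$, $1\le j\le N$. Our second potential is
\begin{equation}\label{eq:Psi}
\Psi(s)\equiv\sup_\mu\Big\langle\sum_{i\in S}\ln\mu_i(\xi_i)-\sum_{j=1}^N\int\mu_j\,d\gamma\Big\rangle .
\end{equation}
The objective is concave in $\mu$. Averaging over added noise therefore shows that $\Psi$ is non-increasing. Dividing $\mu_j$ by $\max(1,\int\mu_jd\gamma)$ does not decrease the objective, so we may assume $\int\mu_jd\gamma\le1$ when convenient.

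We next bound the range of $\Psi$. Let $\pi_i$ be the density of $\xi_i$ with respect to $\gamma$, conditional on $(\bm x^0,\bm B_s)$. Then $\E\ln\pi_i(\xi_i)\le H$. In case (a) the left side is the mutual information of $\xi_i$ and $x_i^0$. In case (b) the bound follows because $\E\xi_i^2\le1+\eta$ and the conditional law is Gaussian with variance $\eta(1-\eta\|\bm a_i\|^2/s)\ge\eta/2$.

The inequality $\pi\ln\mu-\mu\le\pi\ln\pi-\pi$ now gives $\Psi\le\av{|S|}(H-1)$. The belief $\mu\equiv\rho$ gives $\Psi\ge\av{|S|}\ln\rho-\rho$. As $\av{|S|}\le\rho\le1/e$, we obtain
\begin{equation}\label{eq:range}
\int_{s_0}^\infty|\Psi'(s)|\,ds\le\rho\{H+\ln(1/\rho)\}.
\end{equation}
We call $s$ \emph{regular} if $J$ and $\Psi$ are both differentiable there. Almost every $s$ is regular.

The first lemma says that a good predictor leaves little error in any small, efficiently computable set of directions.

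\begin{lemma}\label{lem:rank}
Let $\bm\Pi(\bm Y)$ be tractable with $0\preceq\bm\Pi\preceq\bm I$, and let $0<\delta<s-s_0$. The error of any predictor $\bm p$ satisfies
\[
\av{\|\bm\Pi\bm e\|^2}\le J(s-\delta)-J(s)+\Delta(\bm p)+3\av{\Tr\bm\Pi}/\delta .
\]
\end{lemma}

\begin{proof}
Write $\bm\zeta\equiv\bm B_s-\bm B_{s-\delta}=\delta\bm B_s/s+\bm\zeta^\perp$. Then $\bm\zeta^\perp$ is independent of $(\bm x^0,\bm B_s)$ and has covariance $\delta(1-\delta/s)\bm I$. At level $s-\delta$ the target is $\bm B_{s-\delta}/(s-\delta)=\bm B_s/s-\bm\zeta^\perp/(s-\delta)$. We predict it by
\[
\bm p+\bm\Pi(\bm\zeta/\delta-\bm p)=\bm p+\bm\Pi(\bm e+\bm\zeta^\perp/\delta),
\]
which is a function of $\bm Y_{s-\delta}$ and $\bm\zeta$. Expanding the square, its value is at least
\[
J_s(\bm p)+\av{2\bm e\cdot\bm\Pi\bm e-\|\bm\Pi\bm e\|^2-(2/s+1/\delta)\Tr\bm\Pi}.
\]
Averaging over $\bm\zeta$ gives a predictor whose value is no smaller, and is at most $J(s-\delta)$. Finally $\bm e\cdot\bm\Pi\bm e\ge\|\bm\Pi\bm e\|^2$ and $\delta<s$.
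\end{proof}

\subsection{Resampling a coefficient}
Let $K$ be a positive integer or $\infty$. For $i\in S$ we define a conditional expectation $E_i$, which is the identity on the event $|\xi_i|>K$. On the event $|\xi_i|\le K$ it acts as follows, with all other independent variables held fixed. In case (a) it averages $\xi_i$ over $\gamma$ conditioned on $[-K,K]$. In case (b) it averages over the two values $\pm(x_i^0,g_i)$.

The operators $D_i\equiv1-E_i$ are commuting orthogonal projections. We write $D_i^\infty$ for $D_i$ at $K=\infty$, and put $L\equiv\sum_{i\in S}D_i$ and
\[
\cE_K(\bm h,\bm h')\equiv\Big\langle\sum_{i\in S}D_i\bm h\cdot D_i\bm h'\Big\rangle=\av{L\bm h\cdot\bm h'},
\]
with $\cE_K(\bm h)\equiv\cE_K(\bm h,\bm h)$.

\begin{lemma}\label{lem:var}
For smooth $\bm h$ we have $\av{\|L\bm h\|^2}<\infty$ and
\begin{align}
\cE_K(\bm h)&\le C\av{\|\nabla\bm h\|_F^2},\label{eq:v1}\\
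\cE_\infty(\bm h)&\le\cE_K(\bm h)+CK^{-2}\av{\|\nabla\bm h\|_F^2},\label{eq:v2}
\end{align}
where $C$ does not depend on $\bm h$ or $K$. If $\bm h$ is also odd, then
\begin{equation}\label{eq:v3}
\av{\|\bm h\|^2}\le s\av{\|\nabla\bm h\|_F^2}+c_*\cE_\infty(\bm h).
\end{equation}
\end{lemma}

\begin{proof}
Each label is an equal mixture of $\cN(\pm m,v)$ with $0\le m\le1$ and a fixed $v>0$. Such laws satisfy a Poincar\'e inequality with a common constant. Indeed, each component does, and the two component means of a function $\varphi$ differ by at most $\int_{-m}^m\E|\varphi'(\cN(t,v))|dt$. The density of $\cN(t,v)$ here is at most $2e^{1/(2v)}$ times that of the mixture.

Since $D_i$ annihilates functions that do not involve the $i$th label, we get $\E\|D_i\bm h\|^2\le C\E\|\partial_i\bm h\|^2$. With $\|\bm A\|\le1$ this gives (\ref{eq:v1}). Using the same bound twice gives
\begin{align*}
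\E\|L\bm h\|^2&=\sum_i\E\|D_i\bm h\|^2+\sum_{i\ne j}\E\|D_iD_j\bm h\|^2\\
&\le C\E\|\nabla\bm h\|_F^2+C^2\E\|\nabla^2\bm h\|_F^2 ,
\end{align*}
which is $O(N)$ by (\ref{eq:hermite}).

For (\ref{eq:v2}), let $\bm\varphi=D_i^\infty\bm h$, so that $D_i\bm\varphi=D_i\bm h$. Then
\[
\E\|\bm\varphi\|^2-\E\|D_i\bm h\|^2=\E\|E_i\bm\varphi\|^2\le2\E\big[\|\bm\varphi\|^2;|\xi_i|>K\big].
\]
The last step holds in case (a) because $\bm\varphi$ has mean zero in $\xi_i$ and $\gamma([-K,K])\ge1/2$. It holds in case (b) because $\bm\varphi$ is odd in $\xi_i$. For a standard Gaussian $g$, integration by parts gives $\E g^2\varphi(g)^2\le2\E\varphi^2+4\E\varphi'^2$. Applied to each mixture component, this yields $\E\xi_i^2\|\bm\varphi\|^2\le C\E\|\partial_i\bm h\|^2$, and (\ref{eq:v2}) follows.

If $\bm h$ is odd, then $\E\bm h=0$. Let $\bm b=\E[\bm h\mid\bm x^0]$. The Gaussian Poincar\'e inequality gives $\E\|\bm h-\bm b\|^2\le s\E\|\nabla\bm h\|_F^2$. The Efron--Stein inequality bounds $\E\|\bm b\|^2$ by the sum of the expected variances of $\bm b$ in the single coordinates $x_i^0$. Each of these is at most $c_*\E\|D_i^\infty\bm b\|^2$. In case (b) there is equality. In case (a), averaging over $\xi_i$ contracts mean-zero functions of $x_i^0$ by the factor $\sqrt q$ in mean-square norm. Jensen's inequality gives $\E\|D_i^\infty\bm b\|^2\le\E\|D_i^\infty\bm h\|^2$, which proves (\ref{eq:v3}).
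\end{proof}

For smooth $\bm h$, (\ref{eq:cauchy}) and Lemma~\ref{lem:var} show that $\av{L\bm h\cdot\bm p}$ converges as $\Delta(\bm p)\to0$. We denote the limit by $\ell(\bm h)$. The next lemma is the central step. It converts sensitivity to resampling into a gain of information.

\begin{lemma}\label{lem:gain}
If $s$ is regular, $K<\infty$ and $\bm h$ is smooth, then
\[
\ell(\bm h)-\tfrac12\cE_K(\bm h)\le|\Psi'(s)| .
\]
\end{lemma}

\begin{proof}
\emph{Test vectors.} Although $S$ is unknown, we can resample a guessed coordinate $j$ with a guessed label $\xi$. For $|\xi|\le K$ let
\[
\bm u_j(\xi)\equiv\E_t\,\bm h(\bm Y+t\bm a_j)-\bm h(\bm Y),
\]
and let $\bm u_j(\xi)=0$ otherwise. In case (a), $t+\xi$ has law $\gamma$ conditioned on $[-K,K]$. In case (b), $t$ is uniform on $\{0,-2\xi\}$. For a correct guess,
\begin{equation}\label{eq:true}
\bm u_i(\xi_i)=-D_i\bm h\qquad(i\in S).
\end{equation}
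Put $\bm k_j(t)=\partial_j\bm h(\bm Y+t\bm a_j)$ and
\[
\bm\Gamma\equiv2K\sum_{j=1}^N\int_{-2K}^{2K}\bm k_j(t)\bm k_j(t)^Tdt .
\]
The function $\bm h$ is entire, and $\sum_j\|\partial_j^n\bm h\|^2\le\|\nabla^n\bm h\|_F^2$ because $\|\bm A\|\le1$. Taylor's formula and (\ref{eq:hermite}) give, for some $\tau>0$,
\[
\Big(\sum_j\|\bm k_j(t)\|^2\Big)^{1/2}\le C\sqrt N\sum_{n\ge1}\frac{|t|^{n-1}\sqrt{n!\,\tau^{-n}}}{(n-1)!}.
\]
Hence $\Tr\bm\Gamma\le CN$ for all $\bm Y$.

For a large constant $\Lambda$, set $\bm M=(\bm I+\bm\Gamma/\Lambda)^{-1}$, $\bm\Pi=\bm I-\bm M$ and $\tilde{\bm u}_j=\bm M\bm u_j$. Then $\Tr\bm\Pi\le CN/\Lambda$. By the Cauchy--Schwarz inequality, every vector $\bm z$ satisfies
\begin{equation}\label{eq:frame}
\sum_j\sup_\xi(\tilde{\bm u}_j(\xi)\cdot\bm z)^2\le\bm z\cdot\bm M\bm\Gamma\bm M\bm z\le\Lambda\|\bm z\|^2 .
\end{equation}
In particular $\|\tilde{\bm u}_j\|^2\le\Lambda$.

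\emph{Update of the belief.} Let $\delta$ be small and $\bm\zeta=\bm B_s-\bm B_{s-\delta}$. Choose a predictor $\bm p$ and a belief $\mu$ that are within $\delta^2$ of optimal at level $s$, with $\int\mu_jd\gamma\le1$. Define
\[
t_j(\xi)\equiv\tilde{\bm u}_j(\xi)\cdot(\bm\zeta-\delta\bm p),\qquad
\mu_j'\equiv\mu_j\frac{1+t_j+t_j^2/2}{1+\delta\|\tilde{\bm u}_j\|^2/2}.
\]
This is a function of $\bm Y_{s-\delta}$ and $\bm\zeta$. Its average over $\bm\zeta$ is a belief at level $s-\delta$. By concavity, the objective in (\ref{eq:Psi}) evaluated at $\mu'$ is at most $\Psi(s-\delta)$. We estimate the change in its two terms. The implied constants below depend only on $\Lambda$ and $s$, since $\av{\|\bm e\|^2}\le1/s+\delta^2$.

\emph{The integral term.} Given $(\bm x^0,\bm B_s)$, the vector $\bm\zeta-\delta\bm p$ has mean $\delta\bm e$ and covariance at most $\delta\bm I$. By (\ref{eq:frame}),
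\begin{gather*}
\Big\langle\sum_j\int(\mu_j'-\mu_j)d\gamma\Big\rangle\le\delta\av{\bm v\cdot\bm e}+\tfrac12\delta^2\Lambda\av{\|\bm e\|^2},\\
\bm v\equiv\sum_j\int\frac{\mu_j\tilde{\bm u}_j\,d\gamma}{1+\delta\|\tilde{\bm u}_j\|^2/2}.
\end{gather*}
Again by (\ref{eq:frame}), $\|\bm v\|^2\le\Lambda N$, so $\bm v$ is a predictor. By (\ref{eq:orth}), the integral term increases by at most $O(\delta^2)$.

\emph{The logarithmic term.} Now condition on the labels as well. Then $\bm\zeta$ is Gaussian with mean $\delta(\bm B_s/s+\bm w)$ and covariance at most $\delta\bm I$. In case (a), $\bm w=0$. In case (b), $\bm w=\bm\Sigma^{-1}\bm B_s'-\bm B_s/s$, which is a centered Gaussian vector independent of $(\bm x^0,\bm B_s)$ with covariance $\bm\Sigma^{-1}-\bm I/s\preceq\bm I/s$.

Thus $t_i(\xi_i)=a+b$, where $a=\delta\tilde{\bm u}_i(\xi_i)\cdot(\bm e+\bm w)$ and $b$ is conditionally a centered Gaussian of variance at most $\delta\Lambda$. For all real $t=a+b$,
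\[
\ln(1+t+t^2/2)\ge t-\min(t^2,|t|^3)\ge t-4a^2-8|b|^3 .
\]
Also $\ln(1+\delta\|\tilde{\bm u}_i\|^2/2)\le\delta\|\bm u_i\|^2/2$. By (\ref{eq:true}) and (\ref{eq:frame}), the logarithmic term increases by at least
\[
-\delta\av{\bm ML\bm h\cdot(\bm e+\bm w)}-\tfrac12\delta\,\cE_K(\bm h)-O(\delta^{3/2}).
\]
Since $D_i\bm\zeta=0$, we have $\av{L\bm h\cdot(\bm B_s/s+\bm w)}=\av{L\bm h\cdot\bm\zeta}/\delta=0$. Therefore
\[
-\av{\bm ML\bm h\cdot(\bm e+\bm w)}=\av{L\bm h\cdot\bm p}+\av{L\bm h\cdot\bm\Pi(\bm e+\bm w)}.
\]
By Lemma~\ref{lem:rank} with a separate step $\delta_1$, the square of the last term is at most
\[
\av{\|L\bm h\|^2}\Big\{J(s-\delta_1)-J(s)+\delta^2+\frac{4C}{\Lambda\delta_1}\Big\}.
\]

The total increase of the objective is at most $\Psi(s-\delta)-\Psi(s)+\delta^2$. We divide by $\delta$ and let $\delta\to0$, then $\Lambda\to\infty$, and finally $\delta_1\to0$. Since $J$ is continuous at $s$, the lemma follows.
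\end{proof}

\begin{lemma}\label{lem:good}
For every regular $s$ and $\epsilon>0$ there is an odd smooth predictor $\bm h$ with $\Delta(\bm h)\le\epsilon$ and
\[
\av{\|\nabla\bm h\|_F^2}\le|J'(s)|+\epsilon,\qquad\cE_\infty(\bm h)\le2|\Psi'(s)|+\epsilon .
\]
\end{lemma}

\begin{proof}
Take $\tau_n\downarrow0$ and odd predictors $\bm p_n$ with $J_{s+\tau_n}(\bm p_n)\ge J(s+\tau_n)-\tau_n^2$. By (\ref{eq:smooth}), the predictors $\bm h_n=T_{\tau_n}\bm p_n$ satisfy
\begin{equation}\label{eq:hn}
\Delta(\bm h_n)\to0,\qquad\limsup_n\av{\|\nabla\bm h_n\|_F^2}\le|J'(s)| .
\end{equation}
Fix a finite $K$. By (\ref{eq:v1}), the $\bm h_n$ are bounded in the Hilbert space defined by the form $\cE_K$. By weak compactness and Mazur's lemma, we may replace each $\bm h_n$ by a convex combination of later terms so that the sequence converges in this space. Convexity preserves (\ref{eq:hn}).

Let $X=\lim\cE_K(\bm h_n)$. Then $\ell(\bm h_n)=\lim_m\cE_K(\bm h_n,\bm h_m)$ also tends to $X$, and Lemma~\ref{lem:gain} gives $X\le2|\Psi'(s)|$. In view of (\ref{eq:v2}), it suffices to take $K$ large and then $n$ large.
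\end{proof}

\subsection{The risk bound}
The estimator $\bm Y_s-s\bm p$ of $\bm A\bm x^0$ has error $s\bm e$. Its best risk, in units of $sN$, is therefore
\[
d(s)\equiv s\inf_{\bm p}\av{\|\bm e\|^2}=\av{P}-sJ(s).
\]

\begin{proposition}\label{pr:dof}
For all $s>s_0$ we have $d(s)\le d^*$.
\end{proposition}

\begin{proof}
Since $J_s(\bm h)=\av{\|\bm h\|^2+2\bm h\cdot\bm e}$, (\ref{eq:orth}) shows that $\av{\|\bm h\|^2}\to J(s)$ as $\Delta(\bm h)\to0$. Inserting Lemma~\ref{lem:good} into (\ref{eq:v3}) gives, at every regular point,
\begin{equation}\label{eq:main}
J(s)\le s|J'(s)|+2c_*|\Psi'(s)| .
\end{equation}
Since $J$ is non-increasing, the measure $-dJ$ dominates $|J'(u)|du$. For $s_1>s$ we thus have
\[
d(s)-d(s_1)\le\int_s^{s_1}\{J(u)-u|J'(u)|\}du\le d^*,
\]
by (\ref{eq:main}), (\ref{eq:range}) and (\ref{eq:dstar}). Finally, use as a predictor the projection of $\bm Y/s_1$ onto the ball of radius $2\sqrt{N/s_1}$. It shows that $d(s_1)\le\av{\|\bm A\bm x^0\|^2}/s_1$, which tends to zero as $s_1\to\infty$.
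\end{proof}

It remains to pass from sequences of instances to one algorithm. We use a finite form of universal search \cite{Lev}. Let $\mathcal A_n$ consist of the first $n$ programs in a fixed enumeration, each stopped after $N^n$ steps and supplied with every advice string of length at most $n\ln N$. For fixed $n$, all its members can be run in polynomial time.

\begin{proof}[Proof of Theorem~\ref{th:risk}]
Let $s=\sigma^2+\omega^2$ with $\omega>0$ so small that $sd^*<(d^*+\epsilon/2)\sigma^2$. We project all outputs onto the ball of radius $2\sqrt N$, which contains $\bm A\bm x^0$ except with exponentially small probability.

We claim that for some $n$, every instance with $N\ge n$ has a member of $\mathcal A_n$ whose risk on input $\bm Y_s$ is at most $(d^*+\epsilon/2)\sigma^2N$. Otherwise choose a violating instance for each $n$, and apply Proposition~\ref{pr:dof} to this sequence. It gives one program that, with advice, meets the bound for infinitely many of these instances. That program belongs to $\mathcal A_n$ for all large $n$, a contradiction.

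Given the observation $\bm Y$, draw a standard Gaussian vector $\bm g$. The noises in $\bm Y+\omega\bm g$ and $\bm Y-\sigma^2\bm g/\omega$ are independent, and the first has variance $s$. Run all members of $\mathcal A_n$ on the first vector, and return the output closest to the second. There are $N^{O(1)}$ outputs, each of norm $O(\sqrt N)$. By the Gaussian maximal inequality, the selection adds only $O(\sqrt{N\ln N})$ to the risk.
\end{proof}

\section{Example: adjacent correlation}\label{sec:ex}
Before turning to reconstruction, we check that the $L_1$ method does not have the property in Theorem~\ref{th:exact}. We use nearly parallel pairs of columns, a familiar obstruction for the Lasso \cite{ZWJ}. Let $\Rt$ be tridiagonal, consisting of $N/2$ diagonal blocks
\[
\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad r=1-\rho^2/70 .
\]
Let the $x_i^0$ be independent, each a standard Gaussian with probability $\rho$ and zero otherwise. We show that the $L_1$ method fails with probability $1-o(1)$ for every $\alpha\le1/4$.

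We may take $\Rr=\bm I$. The two columns of $\bm F$ in block $b$ are $\sqrt{(1+r)/2}\,\bm p_b\pm\sqrt{(1-r)/2}\,\bm q_b$, where the $\bm p_b$ and $\bm q_b$ are independent $\cN(0,\bm I/N)$ vectors. If $\bm x^0$ is a minimizer, there is a dual vector $\bm z$ such that $\bm F^T\bm z$ has entries in $[-1,1]$ and equals the sign of $\bm x^0$ on $S$. Hence $(\bm p_b\cdot\bm z)^2\le2$ for all $b$. Moreover $(\bm q_b\cdot\bm z)^2=2/(1-r)$ in the $(\rho^2/4+o(1))N$ blocks with two opposite signs.

The matrices with rows $\bm p_b$ and $\bm q_b$ have singular values between $2^{-1/2}-1/2-o(1)$ and $2^{-1/2}+1/2+o(1)$. The squared ratio of these bounds is below $34$ for large $N$. Therefore
\[
(35-o(1))N\le\sum_b(\bm q_b\cdot\bm z)^2\le34\sum_b(\bm p_b\cdot\bm z)^2\le34N,
\]
which is impossible. At $\rho=10^{-3}$, for instance, the $L_1$ method fails at $\alpha=0.25$, while Theorem~\ref{th:exact} gives exact reconstruction at $\alpha=0.018$.

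\section{Evaluation of reconstruction limit}
In this section the amplitudes are Gaussian. We first show that the Jacobian of a good predictor reveals a small subspace that nearly contains the active columns.

\begin{proposition}\label{pr:space}
Fix $\beta>\alpha^*(\rho)$ and $\theta>0$. There is a polynomial-time algorithm that maps $(\bm A,\bm A\bm x^0)$ to a list of subspaces of $\Real^P$. With probability $1-o(1)$, uniformly over $P\le N$, $\|\bm A\|\le1$ and $|S|\le\rho N$, the list contains a subspace $W$ with
\begin{equation}\label{eq:W}
\dim W\le\beta N,\qquad\sum_{i\in S}\dist(\bm a_i,W)^2\le\theta N .
\end{equation}
\end{proposition}

\begin{proof}
First fix a sequence of instances. By (\ref{eq:range}) and $s_0=0$, there are regular $s\le1$ with $s|\Psi'(s)|$ arbitrarily small. Take such an $s$, and take $\bm h$ from Lemma~\ref{lem:good}. For an integer $n'\ge2/s$, let $s'=1/n'$, $\bm\zeta=\bm B_s-\bm B_{s'}$ and
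\[
\bm G\equiv s\nabla T_{s-s'}\bm h(\bm Y_{s'}).
\]
The average over $\bm\zeta$ of the Jacobian of $\bm e=\bm B_s/s-\bm h$ in $\bm\zeta$ is $(\bm I-\bm G)/s$. Bessel's inequality gives
\[
\av{\|\bm I-\bm G\|_F^2}\le\frac s{s-s'}\{d(s)+s\Delta(\bm h)\}.
\]
Now take $K=\infty$ and write $\partial_i\bm h=D_i\partial_i\bm h+E_i\partial_i\bm h$. Integration by parts in $\bm\zeta$ and in $\xi_i$, respectively, gives
\[
\frac{\bm G\bm a_i}s=\E_{\bm\zeta}\Big[\frac{(\bm\zeta\cdot\bm a_i)D_i\bm h}{s-s'}+\frac{E_i(\xi_iD_i\bm h)}{1-q}\Big].
\]
By the Cauchy--Schwarz inequality,
\[
\Big\langle\sum_{i\in S}\|\bm G\bm a_i\|^2\Big\rangle\le(4+2c_*)\,s\,\cE_\infty(\bm h).
\]

Fix $\alpha^*<\beta_1<\beta_2<\beta$, and $\nu\in(0,1)$ with $\beta_2<(1-\nu)^2\beta$. By Proposition~\ref{pr:dof}, we can choose $s$, $\bm h$ and $n'$ so that $\av{\|\bm I-\bm G\|_F^2}<\beta_1$ and the last display is as small as we wish. By Markov's inequality, for infinitely many instances the bounds
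\[
\|\bm I-\bm G\|_F^2\le\beta_2N,\qquad\sum_{i\in S}\|\bm G\bm a_i\|^2\le\nu^2\theta N/2
\]
hold together with probability at least $(1-\beta_1/\beta_2)/2$.

Let $W$ be spanned by the right singular vectors of $\bm G$ with singular value below $\nu$. Then $(1-\nu)^2\dim W\le\|\bm I-\bm G\|_F^2$ and $\dist(\bm a_i,W)\le\|\bm G\bm a_i\|/\nu$. This gives (\ref{eq:W}), even if $\bm G$ is evaluated only within $1/N$.

The contradiction argument in the proof of Theorem~\ref{th:risk} now yields an $n$ with the following property. For every instance with $N\ge n$, there are $n'\le n$ and a member of $\mathcal A_n$ that maps $\bm Y_{1/n'}$ to a subspace satisfying (\ref{eq:W}) with probability at least $1/n$.

It remains to amplify this probability. Let $\chi(\bm x)$ be the success probability of that member given $\bm x^0=\bm x$. Condition (\ref{eq:W}) does not involve the amplitudes, so a Gaussian change of measure and the Cauchy--Schwarz inequality give
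\[
\chi(\bm x')^2\le\chi(\bm x)\exp(n\|\bm x-\bm x'\|^2).
\]
The set $\{\chi\ge1/(2n)\}$ has probability at least $1/(2n)$. By Gaussian concentration, $\bm x^0$ is within distance $(\ln N)^{1/3}$ of this set with probability $1-o(1)$. In that case $\chi(\bm x^0)\ge N^{-1/2}$ for large $N$. The algorithm runs every member of $\mathcal A_n$, for every $n'\le n$, on $N$ independently perturbed copies of $\bm A\bm x^0$.
\end{proof}

For the two remaining proofs, fix $\alpha^*<\beta<\alpha$ and let $c=(\alpha-\beta)/5$. We omit the rounding of multiples of $N$. We write $\varsigma_k$ for the $k$th largest singular value, taken to be zero beyond the rank.

To each listed $W$ we associate $U\equiv\{j:\dist(\bm a_j,W)^2\le\sqrt\theta\}$. If $W$ satisfies (\ref{eq:W}), then
\begin{equation}\label{eq:U}
|S\setminus U|\le\sqrt\theta N,\qquad\varsigma_{(\beta+c)N}(\bm A_U)\le\theta^{1/4}/\sqrt c .
\end{equation}
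The second bound holds because $\bm A_U$ is within squared Frobenius distance $\sqrt\theta N$ of a matrix of rank at most $\beta N$.

We also use \cite[Prop.~10.4]{HMT}. For a standard Gaussian $(k+p)$-by-$k$ matrix with $p\ge4$ and for $t\ge1$, it states that
\[
\Pr\{\varsigma_k\le(p+1)/(te\sqrt{k+p})\}\le t^{-(p+1)}.
\]
Take $t=4^{1/c}$ and $c_0=c/(et)$. Consider any $2^N$ fixed subspaces of dimension at most $(\beta+3c)N$, and suppose that $\bm\Xi$ has at least $(\beta+4c)N$ rows. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:Xi}
\|\bm\Xi\|\le3,\qquad\|\bm\Xi\bm z\|\ge c_0\|\bm z\|\ \text{on all these subspaces.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Orthonormalize the rows of $\bm F$ to obtain $\bm A$, and transform $\bm y$ accordingly. This removes $\Rr$, and
\[
\|\bm A\bm z\|\ge\|\bm\Xi\sqrt{\Rt}\bm z\|/\|\bm\Xi\sqrt{\Rt}\| .
\]
Apply (\ref{eq:Xi}) to the spans of at most $(\beta+3c)N$ bases. With $c_1=c_0/(3\sqrt\kappa)$, we get $\|\bm A\bm z\|\ge c_1\|\bm z\|$ for all $(\beta+3c)N$-sparse $\bm z$.

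Choose $\theta$ with $\theta^{1/4}<c_1\sqrt c$ and run Proposition~\ref{pr:space}. For each $U$, minimize $\sum_{j\notin U}|x_j|$ subject to $\bm A\bm x=\bm A\bm x^0$, as in \cite{VL}. Return any solution that is $\rho N$-sparse. Such a solution equals $\bm x^0$, because $2\rho<\beta$. We must show that it is found when (\ref{eq:U}) holds.

In that case $|U|<(\beta+c)N$, since otherwise the singular value in (\ref{eq:U}) would be at least $c_1$. Hence $Z_0=U\cup S$ has at most $(\beta+2c)N$ elements. Let $\bm z\ne0$ lie in the kernel of $\bm A$. Divide $Z_0^c$ into blocks $Z_1,Z_2,\dots$ of size $cN$, in order of decreasing $|z_j|$. Then
\[
c_1\|\bm z_{Z_0\cup Z_1}\|\le\sum_{l\ge2}\|\bm z_{Z_l}\|\le\|\bm z_{Z_0^c}\|_1/\sqrt{cN}.
\]
It follows that $\bm z_{Z_0^c}\ne0$ and
\[
\|\bm z_{S\setminus U}\|_1\le\frac{\theta^{1/4}}{c_1\sqrt c}\|\bm z_{Z_0^c}\|_1<\|\bm z_{Z_0^c}\|_1 .
\]
Thus adding $\bm z$ to $\bm x^0$ strictly increases the objective, and $\bm x^0$ is the unique minimizer.
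\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Write $\bm\Phi=\sqrt{\Rt}$, so that the data determine $\bm\Xi\bm f$. We set aside $cN$ rows and let $\bm\Xi$ denote the rest.

Let $V_0$ be spanned by the left singular vectors of $\bm\Phi$ with singular value above $c^{-1/2}$. Since $\Tr\Rt\le N$, we have $\dim V_0\le cN$. Let $\bm\Phi'$ be $\bm\Phi$ with its columns projected onto $V_0^\perp$. For each set $U$ of columns, let $V_U$ be spanned by $V_0$ and the leading $(\beta+2c)N$ left singular vectors of $\bm\Phi'_U$. These subspaces do not depend on $\bm\Xi$, so we may assume (\ref{eq:Xi}) for them.

Let $\bm Q$ project onto $(\bm\Xi V_0)^\perp$. The matrix
\[
\bm A\equiv(\sqrt c/3)\bm Q\bm\Xi\bm\Phi=(\sqrt c/3)\bm Q\bm\Xi\bm\Phi'
\]
has norm at most $1$, and $\bm A\bm x^0$ is known. Run Proposition~\ref{pr:space}. For each resulting $U$, compute the minimizer $\bm f_U$ of $\|\bm\Xi(\bm z-\bm f)\|$ over $\bm z\in V_U$. By (\ref{eq:Xi}),
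\[
\|\bm f_U-\bm f\|\le(1+3/c_0)\dist(\bm f,V_U).
\]

Suppose that $U$ satisfies (\ref{eq:U}). Since $\bm I-\bm Q$ has rank at most $cN$,
\[
c_0\,\varsigma_{(\beta+2c)N}(\bm\Phi_U')\le\varsigma_{(\beta+2c)N}(\bm\Xi\bm\Phi_U')\le3\theta^{1/4}/c .
\]
Consequently
\[
\dist(\bm f,V_U)\le\frac{3\theta^{1/4}}{cc_0}\|\bm x^0\|+c^{-1/2}\|\bm x^0_{S\setminus U}\| .
\]
With probability $1-o(1)$ we have $\sum_i(x_i^0)^4\le4N$. Then $\|\bm x^0\|^2\le2N$ and $\|\bm x^0_{S\setminus U}\|^2\le2\theta^{1/4}N$. For small $\theta$, some candidate therefore has $\|\bm f_U-\bm f\|^2\le\epsilon N/16$.

The rows set aside are independent of the $N^{O(1)}$ candidates. After rescaling, they preserve all the norms $\|\bm f_U-\bm f\|$ within a factor $2$, with probability $1-o(1)$. The candidate that fits these rows best has squared error at most $\epsilon N$.
\end{proof}

\section{Conclusions and Discussion}
For Gaussian amplitudes at fixed density, we have bounded the polynomial-time reconstruction limit of the Kronecker model by $\alpha^*(\rho)$. Three points deserve comment.

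First, the correlation does not enter the rate. A large condition number, or a small target distortion, affects only the running time. In this sense the severe degradation anticipated in \cite{TK} occurs for the $L_1$ method but can be avoided by other polynomial-time decoders.

Second, the central inequality (\ref{eq:main}) uses no replica assumption, no incoherence and no randomness of the support. It concerns the best efficient estimators rather than the Bayes estimator, so it remains valid when a computational gap separates the two.

Finally, the result is an existence theorem and does not provide a practical decoder. It does not cover $|S|=o(N)$ at the corresponding rate, exact reconstruction when $\kappa$ grows with $N$, or the density $\rho=0.5$ examined in \cite{TK}. We have not shown that $\alpha^*$ is the best bound for Gaussian amplitudes. Whether it can be attained with a running time of fixed degree remains open.

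\end{document}
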